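# What NoPE Can Do at Every Length: The Regular Languages of Piecewise-Analytic Softmax Transformers in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder-only Transformer with no positional encoding (NoPE) can extract position from its causal mask. Kazemnejad et al. (2023) proved that it can represent absolute and relative positions, with weights chosen for the sequence length. We ask how much of this survives when one model must work at all lengths.

We allow any depth and width, arbitrary real weights, exact arithmetic and arbitrarily small output margins. We assume causal softmax attention, greedy decoding, and position-wise maps built from real-analytic functions and sign tests. This covers ReLU, GELU and layer normalization with a positive ε.

Every such NoPE model has *blind windows*: for each $m$, there is a prompt after which its next $m$ predictions depend only on the current token. In particular, it cannot report the previous token at all lengths. We then show that the regular languages recognized by this class are exactly those recognized with uniform attention, affine maps and sign tests alone. On regular languages, T5's relative bias adds precisely the ability to read a bounded number of preceding tokens. ALiBi with slope at least $\ln 2$ solves a task that neither can.

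## 1 Introduction

Length generalization asks one set of weights to handle inputs longer than those seen in training. Kazemnejad et al. (2023) found that NoPE does this at least as well as four explicit positional encodings, and that its attention patterns resemble those of T5's relative bias. They supported this with two theorems. One layer can recover the position $t$ from the attention weight $1/t$ on the first token, and later layers can turn $t$ into a relative encoding.

Both constructions depend on the maximum length. Could a better construction work at all lengths? A fixed model has bounded activations, so it cannot store $t$ itself. That observation does not settle the question. The number $1/t$ still identifies the position, and a vanishing signal can still decide a greedy prediction. Indeed, a fixed T5 model reads the previous token at every length using a signal of size $1/(t+1)$.

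We answer the question for causal softmax Transformers whose position-wise maps are built from analytic functions and sign tests. We make no assumption on precision or margin. For this class, under greedy decoding:

- Every NoPE model has arbitrarily long blind windows. No such model reports the previous token, or its own position modulo 2, at all lengths.
- A regular language is recognized by a NoPE model exactly when it is recognized by one that only counts and compares. Non-uniform attention and infinite precision add no regular language.
- On regular languages, T5's bias is equivalent to counting over $n$-grams. It is strictly stronger than NoPE, and it fails a task that one ALiBi head of slope at least $\ln 2$ solves.

## 2 Background: Positional Encodings

At position $t$, a causal head averages the values $v_i$, $i\le t$, with weights proportional to $\exp(q_t\cdot k_i)$. *NoPE* uses this rule unchanged.

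*Absolute encodings* add a position-dependent vector to each token embedding. *Rotary* rotates queries and keys through angles proportional to their positions. *T5's bias* adds to the logit a number $b_{t-i}$ that is constant beyond some distance. *ALiBi* subtracts a fixed slope times $t-i$.

## 3 Model and Tasks

**Architecture.** A *model* is a decoder-only softmax Transformer with a finite vocabulary, finitely many layers and heads, and real weights. Arithmetic is exact. Every position-wise map is a finite circuit whose gates are the sign function or functions that are real-analytic on all of $\mathbb R^d$.

This includes $\mathrm{ReLU}(y)=y(1+\operatorname{sgn}y)/2$, GELU, gated units, and LayerNorm or RMSNorm with $\varepsilon>0$. It therefore includes the architecture of Kazemnejad et al. with the usual implementation of normalization.

**Evaluation.** A *prompt* is a token sequence beginning with `<bos>`. The *prediction* is the token with the largest output logit, with ties broken in a fixed order. A model *recognizes* a language if, for every word $x$, it predicts `yes` on `<bos>` $x$ `?` exactly when $x$ is in the language.

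**Tasks.** In LAST, the input is a nonempty word over $\{a,b\}$ followed by `?`, and the answer is the token before `?`. RECALL also allows a blank token $\square$, and asks for the last $a$ or $b$. It is a form of the flip-flop task of Liu et al. (2023). *Solving* a task means being correct on all inputs of all lengths.

## 4 Can a Fixed NoPE Model Represent Positions?

> **Theorem 1 (Blind Window).** Fix a NoPE model as in Section 3, a prompt $u$, a finite nonempty set $\Delta$ of nonempty words, and an integer $m$. There is $w\in\Delta^*$ with the following property. For each nonempty word $s$ of length at most $m$, the prediction on $uwzs$ is the same for all concatenations $z$ of at most $m$ words from $\Delta$.

Appendix B.6 gives the proof. If $\Delta$ consists of all single tokens, the predictions after $uw$ depend only on the current token for $m$ steps. Other choices give the following consequences.

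- **Absolute position.** With $\Delta=\{a\}$, the model cannot always tell odd positions from even ones.
- **Relative position.** With $\Delta=\{a,b\}$, it cannot solve LAST.
- **Benchmark tasks.** It cannot solve Reverse, Parity, Summation or Polynomial Evaluation in the formats of Kazemnejad et al. For $\Delta$ take, respectively, two single-token words; `0` and `1`; `1 +` and `2 +`; or `1 x ** 0 +` and `2 x ** 0 +`. Let $s$ finish the instance and include the fixed opening words of the answer.

The proof builds $w$ in two parts. The first repeats one word $n$ times. Every activation then has an expansion in $1/n$ and $\log n$, and we show that no nonzero signal can hide beyond all orders of that expansion. The second part is an explicit word along which every polynomial in the subword counts settles to one sign. Gate by gate, this makes each comparison in the model insensitive to $z$.

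## 5 Which Regular Languages Can NoPE Recognize?

Some tasks are unaffected by blind windows. To recognize $(ab)^*$, it suffices to check that the running difference between the two letter counts stays in $\{0,1\}$ and ends at $0$. Iterating this idea gives everything NoPE can do on regular languages.

Let $C$ be a strongly connected component of a deterministic automaton, keeping only the transitions with both ends in $C$. Put all its states in one class, and repeat the following steps until no class splits.

1. Label each transition by its token and the class of its source.
2. Call $\chi:C\to\mathbb R$ a *counter* if its change along a transition depends only on the label.
3. Separate two states whenever some counter differs on them.

We say that $C$ is *resolved by counting* if the final classes are singletons. There are at most $|C|$ rounds, each solving a linear system, so this is decidable in polynomial time.

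A *counting model* is a NoPE model that uses only uniform attention, affine maps and sign tests.

> **Theorem 2 (Regular Languages).** For a regular language, the following are equivalent.
>
> (i) Some NoPE model as in Section 3 recognizes it.
>
> (ii) Some counting model recognizes it.
>
> (iii) Every strongly connected component of its minimal automaton is resolved by counting.

The proof is in Appendix B.7. The new implication is from (i) to (iii). The construction for (ii) uses sign tests, so for ReLU-only models we obtain only the necessity of (iii).

The criterion separates similar-looking languages. For $(ab+bbaa)^*$, the first round gives all six transitions of the main component different labels, and the second resolves it. For $(ab+aabb)^*$, the states after $a$ and $aab$ both return to the start on $b$. No counter ever separates them, so no NoPE model recognizes this language.

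## 6 Do Explicit Encodings Remove the Blind Window?

> **Theorem 3 (Explicit Encodings).** Consider models as in Section 3, equipped with a positional encoding.
>
> (a) With T5's bias, a regular language is recognizable exactly when, for some $m$, it is recognized by a counting model whose token at each position also lists the preceding $m$ tokens.
>
> (b) With T5's bias, a one-layer model solves LAST, and no model solves RECALL.
>
> (c) With an ALiBi head of slope at least $\ln 2$, a one-layer model solves both tasks.
>
> (d) With a periodic absolute encoding, or with Rotary angles that are rational multiples of $\pi$, no model solves either task.

Appendix B.8 contains the proof. The two tasks separate the encodings as follows.

| Task | NoPE | Periodic absolute or Rotary | T5 | ALiBi (slope $\ge\ln 2$) |
|---|---|---|---|---|
| LAST | no | no | yes | yes |
| RECALL | no | no | no | yes |

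## 7 Discussion

**Finite and unbounded lengths.** Our theorems are consistent with those of Kazemnejad et al., whose weights may depend on the length. They show that this dependence cannot be removed within our class, even if only one bit of positional information is requested. NoPE may resemble T5 over a tested range of lengths, but it cannot reproduce even a one-layer T5 model at all lengths.

**Scratchpads.** The suffix $s$ in Theorem 1 may contain generated tokens. By induction, the greedy continuations for different $z$ agree for any prescribed number of steps. A scratchpad of bounded length therefore does not rescue the tasks in Section 4.

## 8 Related Work

**Counting and finite precision.** The closest results concern C-RASP (Yang and Chiang, 2024), the counting logic that our counting models express. Huang et al. (2025) connect it to length generalization and prove that it misses languages of the parity and flip-flop kind. Yang, Cadilhac and Chiang (2025) show that it matches Transformers rounded to fixed precision outside attention. Li and Cotterell (2025) treat fully fixed precision. Our strategy of making comparisons constant one at a time comes from this line of work. Here the comparisons involve exact real softmax computations.

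Yang et al. (2026) characterize the regular languages in C-RASP and give a polynomial-time test. We cite that paper from memory, also as a source for the example pair in Section 5, and have not compared its criterion with ours. We claim no novelty for the equivalence of (ii) and (iii).

**Bounds that use a margin.** Hahn (2020), Veličković et al. (2025) and Qiao et al. (2026) derive limitations from the fading influence of individual tokens. Chiang and Cholak (2022) show that fading influence is compatible with perfect accuracy. Barbero et al. (2025) rule out previous-token attention for a single NoPE head.

**Exact arithmetic.** Kozachinskiy et al. (2026) rule out parity for one layer. Dooley et al. (2026) obtain multi-layer lower bounds from VC dimension, for tasks such as bit extraction. Those results cover models that ours do not. Ours apply at every depth to tasks that need only one bit of memory.

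**Tools.** Lemma 1 adapts the Borel–Laplace method (see Costin, 2008). The independence argument in Lemma 3 follows Deneufchâtel et al. (2011). Lemma 4 uses the Magnus expansion and an argument familiar from Stallings (1965). We prove the versions we need.

## 9 Conclusion

For piecewise-analytic softmax Transformers with fixed weights, the causal mask supplies counting and, on regular languages, nothing more. This holds with unlimited precision and no margin requirement. Reading the previous token at every length already requires an additional mechanism.

## Limitations

We give no bound on the length of the prompt in Theorem 1, so it does not predict where a trained model fails. We do not cover hard attention, length-dependent logit scaling, normalization with $\varepsilon=0$, or scratchpads that grow with the input. Some restriction is necessary: with hard attention and $\varepsilon=0$, NoPE can compute parity (see the discussion in Kozachinskiy et al., 2026). The standard sinusoidal and Rotary frequencies are not periodic and fall outside Theorem 3(d).

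## Appendix A: Preliminaries

**Programs.** A *feature* is a real function of a prompt $x_1\cdots x_t$. We write $f(i)$ for its value on $x_1\cdots x_i$. A *program* is a finite list of features, each of one of four kinds.

1. A *token gate* is a function of $x_t$.
2. An *analytic gate* is $\phi(g_1,\dots,g_d)$, where the $g_j$ are earlier features and $\phi$ is real-analytic near the closure of their joint range.
3. A *sign gate* is $\operatorname{sgn}g$ for an earlier feature $g$.
4. A *mixing gate*, for tuples $q,k$ of earlier features and an earlier feature $v$, is
$$M(q,k,v)(t)=\frac1t\sum_{i\le t}e^{q(t)\cdot k(i)}\,v(i).$$

By induction, every feature is bounded. Each coordinate of a softmax head equals $M(q,k,v)/M(q,k,1)$, and the denominator is bounded away from zero. Every NoPE model is therefore a program. We append sign gates for all differences of output logits, so that sign gates determine the prediction.

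**Graphs.** Let $G$ be a finite strongly connected directed multigraph with at least one edge and a base vertex $o$. Each edge carries a token. Paths may repeat edges and are read as words. A *loop* is a path from $o$ to $o$.

A *quotient* of $G$ groups vertices into *classes* and edges into *labels*. Edges with the same label must have the same token, source class and target class. The classes and labels thus form a graph $\bar G$.

A *counter* is a function on vertices whose change along an edge depends only on the label. The quotient is *saturated* if every counter is constant on each class. The quotient that identifies nothing is saturated.

All our lower bounds follow from one statement.

> **Proposition A (Indistinguishability).** Fix a program, a prompt $u$ and a saturated quotient of $G$. Let $Y$ be a finite set of paths from $o$, and $S$ a finite set of nonempty words. There is a loop $w$ such that every sign gate agrees on $uwys$ and $uwy's$ whenever $s\in S$ and $y,y'\in Y$ end in the same class.

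The words in $S$ need not follow edges of $G$.

## Appendix B: Proofs

### B.1 Sequences determined by their expansions

A real sequence $f$ has the *expansion* $\hat f=\sum_{a\ge0}P_a(\lambda)\delta^a\in\mathbb R[\lambda][[\delta]]$ if $P_0$ is constant and, for every $A$,
$$f(n)=\sum_{a\le A}P_a(\log n)\,n^{-a}+O(n^{-A-1/2}).$$
Expansions are unique, and they commute with analytic maps by Taylor's theorem.

Order the monomials $\delta^a\lambda^b$ by increasing $a$, then by decreasing $b$. If $\hat f\ne0$, the eventual sign of $f$ is that of its first nonzero coefficient. We must exclude sequences such as $(-1)^ne^{-n}$, whose expansion is zero.

**Lemma 1.** There is a class of real sequences, called *tame*, that is closed under changing finitely many terms and has the following properties.

(a) Every tame $f$ has an expansion. If $\hat f=0$, then $f(n)=0$ for all large $n$.

(b) Constants and $1/n$ are tame. If $f_1,\dots,f_d$ are tame and $\phi$ is analytic near their limit, then $\phi(f_1,\dots,f_d)$ is tame.

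(c) If $q,k,v$ have tame coordinates, then $\frac1n\sum_{i<n}e^{q(n)\cdot k(i)}v(i)$ is tame.

*Proof.* We construct an algebra of Laplace transforms and then check the three properties.

**The class.** For integers $K\ge0$ and $R\ge1$, put
$$\Omega=\{\zeta\in\mathbb C^{K+1}:|\operatorname{Im}\zeta_0|<1\},\qquad \gamma(\rho)=(\rho,\ \rho\log\rho,\ \dots,\ \rho\log^K\rho).$$
Let $\mathcal A_{K,R}$ consist of the pairs $F=(c,\Phi)$ such that $c\in\mathbb C$, $\Phi$ is holomorphic on $\Omega$, $\Phi(0)=0$, and
$$\|\Phi\|_R=\int_0^\infty e^{-R\rho}\,|\Phi(\gamma(\rho))|\,\frac{d\rho}{\rho}<\infty .$$
For $n\ge R$, set
$$F(n)=c+\int_0^\infty e^{-n\rho}\,\Phi(\gamma(\rho))\,\frac{d\rho}{\rho}.$$
A real sequence is tame if it eventually equals some $F(n)$. We may always increase $R$, or increase $K$ by adding unused variables.

**The product.** For $0<\tau\le1$, define the linear map
$$(D_\tau\zeta)_j=\tau\sum_{i\le j}\binom ji(\log\tau)^{j-i}\zeta_i .$$
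It preserves $\Omega$ and satisfies
$$D_\sigma D_\tau=D_{\sigma\tau},\qquad D_\tau\gamma(\rho)=\gamma(\tau\rho),\qquad \|D_\tau\|=O\big(\tau(1+|\log\tau|)^K\big).$$
For compact $Z\subset\Omega$, let
$$[\Phi]_Z=\sup\{|\Phi(D_\tau\zeta)|/\sqrt\tau:\ \zeta\in Z,\ 0<\tau\le1\}.$$
The points $D_\tau\zeta$ stay in a compact subset of $\Omega$, and $\Phi(0)=0$. By Cauchy's estimates, these seminorms are finite and define the topology of locally uniform convergence. Now set
$$(\Phi\star\Psi)(\zeta)=\int_0^1\Phi(D_\tau\zeta)\,\Psi(D_{1-\tau}\zeta)\,\frac{d\tau}{\tau(1-\tau)} .$$
This function is holomorphic on $\Omega$ and vanishes at $0$.

The operation $\star$ is ordinary convolution on the functions $\tau\mapsto\Phi(D_\tau\zeta)/\tau$, and also on the functions $\rho\mapsto\Phi(\gamma(\rho))/\rho$. Hence it is associative and commutative, it multiplies Laplace transforms, and $\|\Phi\star\Psi\|_R\le\|\Phi\|_R\|\Psi\|_R$. Dirichlet's integral gives
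$$[\Phi_1\star\dots\star\Phi_j]_Z\le\frac{\pi^{j/2}}{\Gamma(j/2)}\prod_{i\le j}[\Phi_i]_Z. \tag{1}$$

Define $(c,\Phi)(c',\Psi)=(cc',\ c\Psi+c'\Phi+\Phi\star\Psi)$. Then $\mathcal A_{K,R}$ is an algebra, complete for the submultiplicative seminorms $|c|+\max(\|\Phi\|_R,\pi[\Phi]_Z)$. Evaluation at any $n\ge R$ is a continuous homomorphism.

**Property (a).** The degree-$a$ part of the Taylor series of $\Phi$ at $0$ takes the value $\rho^aQ_a(\log\rho)$ at $\gamma(\rho)$, for a polynomial $Q_a$. Its contribution to $F(n)$ is $n^{-a}P_a(\log n)$, where
$$P_a(\lambda)=\int_0^\infty e^{-\sigma}\sigma^{a-1}Q_a(\log\sigma-\lambda)\,d\sigma .$$
Comparing leading coefficients shows that $P_a=0$ only if $Q_a=0$.

The Taylor remainder after degree $A$ is $O(\rho^{A+1/2})$ near $0$. The integral away from $0$ is exponentially small in $n$. This proves that $F(n)$ has an expansion.

If the expansion vanishes, then $c=0$ and every $Q_a=0$. The Taylor series converges near $0$, so $\Phi(\gamma(\rho))=0$ for small $\rho$. By analyticity this holds for all $\rho>0$. Thus $F(n)=0$ for $n\ge R$.

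**Property (b).** The pair $(0,\zeta_0)$ gives $1/n$. Let $(c_j,\Phi_j)$ represent $f_j$. Substitute the elements $(0,\Phi_j)$ into the Taylor series of $\phi$ at $(c_1,\dots,c_d)$, whose coefficients grow at most geometrically.

By (1), the series converges in every $[\cdot]_Z$. It also converges in $\|\cdot\|_R$ for large $R$, because $\|\Phi_j\|_R\to0$ as $R\to\infty$. Its sum represents $\phi(f_1,\dots,f_d)$.

**Averaging.** We claim that there is a continuous linear map $\operatorname{Av}:\mathcal A_{K,R}\to\mathcal A_{K+1,R+1}$ with
$$(\operatorname{Av}F)(n)=\frac1{n-R}\sum_{i=R}^{n-1}F(i).$$
For $F=(c,\Phi)$, define
$$H(\zeta)=\Phi(\zeta)\,\frac{\zeta_0\,e^{-R\zeta_0}}{1-e^{-\zeta_0}},\qquad \psi(\rho)=\int_\rho^\infty H(\gamma(\sigma))\,\frac{d\sigma}{\sigma^2}.$$
The function $H$ is holomorphic on $\Omega$ and vanishes at $0$. Fubini's theorem gives $\int_0^\infty e^{-\rho}|\psi(\rho)|\,d\rho\le\|\Phi\|_R$. Summing the geometric series and applying Fubini again gives
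$$\frac1{n-R}\sum_{i=R}^{n-1}F(i)=c+\int_0^\infty e^{-n\rho}\,e^{R\rho}\psi(\rho)\,d\rho .$$

Write $H=\sum_jh_j\zeta_j+H_2$, where $H_2=O(|\zeta|^2)$ at $0$. Put $b=\psi(1)+\int_0^1H_2(\gamma(\sigma))\sigma^{-2}d\sigma$ and
$$\Psi(\zeta)=e^{R\zeta_0}\Big(b\,\zeta_0-\sum_{j=0}^K\frac{h_j}{j+1}\,\zeta_{j+1}-\int_0^1H_2(D_\tau\zeta)\,\frac{d\tau}{\tau^2}\Big).$$
The integrand is $O((1+|\log\tau|)^{2K})$, locally uniformly in $\zeta$. So $\Psi$ is holomorphic in $K+2$ variables and $\Psi(0)=0$.

Substitution gives $\Psi(\gamma(\rho))/\rho=e^{R\rho}\psi(\rho)$, and hence $\|\Psi\|_{R+1}\le\|\Phi\|_R$. By Cauchy's estimates, $\Psi$ is bounded on each compact set by a constant times $\|\Phi\|_R+[\Phi]_Z$, for a suitable $Z$. Thus $\operatorname{Av}F=(c,\Psi)$ proves the claim.

**Property (c).** Choose $K$ and $R$ so that elements of $\mathcal A_{K,R}$ represent $q,k,v$ for all $n\ge R$. Consider the sum over multi-indices
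$$\sum_\alpha \frac{q^\alpha\,\operatorname{Av}(k^\alpha v)}{\alpha!}.$$
In each seminorm, its terms are at most $B^{|\alpha|+1}/\alpha!$ for some $B$. It therefore converges in $\mathcal A_{K+1,R+1}$. Its value at $n$ is $\frac1{n-R}\sum_{i=R}^{n-1}e^{q(n)\cdot k(i)}v(i)$. By (b), we may multiply by $1-R/n$ and add the finitely many terms with $i<R$. ∎

### B.2 Features after a periodic prompt

**Lemma 2.** Fix a prompt $u$ and a nonempty word $r$. For every feature $f$ of a program and every nonempty word $z$, the sequence $n\mapsto f(ur^nz)$ is tame.

Write $\hat f(z)$ for its expansion. If $f=M(q,k,v)$ and $q_0$ is the constant term of $\hat q(z)$, then
$$\hat f(z)=\frac{1}{|r|+\delta(|u|+|z|)}\sum_\alpha\frac{(\hat q(z)-q_0)^\alpha}{\alpha!}\Big(C_{\alpha,q_0}+\delta\sum_{z'}\hat k(z')^\alpha e^{q_0\cdot\hat k(z')}\hat v(z')\Big). \tag{2}$$
Here $z'$ runs over the nonempty prefixes of $z$. The series $C_{\alpha,q_0}$ is the expansion of
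$$\frac1n\sum_{i\le|ur^n|}k(i)^\alpha e^{q_0\cdot k(i)}v(i),$$
so it depends on $z$ only through $q_0$.

*Proof.* We use induction along the program, for all $z$ at once. Token gates are constant in $n$. Analytic gates are tame by Lemma 1(b). Sign gates are eventually constant by Lemma 1(a).

For a mixing gate, the positions in $u$ and $z$ contribute finitely many tame terms. Every other position ends a prompt $ur^ir'$, where $i<n$ and $r'$ is a nonempty prefix of $r$. For each $r'$, the keys and values are tame in $i$, so Lemma 1(c) applies. The remaining factor $n/(|u|+n|r|+|z|)$ is tame. The same argument shows that $C_{\alpha,q_0}$ exists.

To obtain (2), expand each exponential in the query around $q_0$. Keys and values are bounded, and the query is $q_0+O(n^{-1/2})$. Truncating at $|\alpha|\le A$ therefore changes the average by $O(n^{-(A+1)/2})$, and $A$ is arbitrary. ∎

### B.3 A word on which all subword polynomials settle

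Let $N_\omega(x)$ count the occurrences of $\omega$ as a subsequence of $x$, with $N_\varnothing=1$.

**Lemma 3.** Over each alphabet $\{1,\dots,g\}$ there is an infinite word $\xi$ with the following property. Let $P=\sum_{|\omega|\le d}c_\omega N_\omega$ have real coefficients, with some $c_\omega\ne0$ of length $d$. Then $P$ has the same nonzero sign on all sufficiently long prefixes of $\xi$. This sign depends only on the coefficients of length $d$.

*Proof.* For real $\tau\ge1$, define
$$I_\varnothing=1,\qquad I_{\omega j}(\tau)=\int_1^\tau\frac{I_\omega(\sigma)}{j+\log\sigma}\,d\sigma .$$
As $\tau$ increases, emit the letter $j$ whenever $I_j(\tau)$ reaches a positive integer. Break ties in a fixed order. This defines $\xi$.

We first show that if a prefix $x$ ends with a letter emitted at time $\tau$, then for nonempty $\omega$,
$$N_\omega(x)=I_\omega(\tau)+O(\tau^{|\omega|-1}). \tag{3}$$
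This is clear for one letter. For the induction step, $N_{\omega j}(x)$ is the sum of $N_\omega$ over the prefixes preceding the $O(\tau)$ occurrences of $j$. Replacing each term by $I_\omega$ at the emission time costs $O(\tau^{|\omega|})$ in total. The result is a Riemann sum for $\int I_\omega\,dI_j$ with unit steps. Its error is $O(\tau^{|\omega|})$, because $I_\omega$ is increasing and is $O(\tau^{|\omega|})$.

Put $X=\log\tau$. Integration by parts shows that $\tau^{-|\omega|}I_\omega(\tau)$ has an asymptotic series $J_\omega\in\mathbb R[[1/X]]$, with
$$J_\varnothing=1,\qquad \Big(|\omega|+1+\frac d{dX}\Big)J_{\omega j}=\frac{J_\omega}{X+j}.$$

We claim that these series are linearly independent over $\mathbb R(X)$. Suppose not, and take a nontrivial relation $\sum_\omega a_\omega J_\omega=0$. Choose its greatest word length $e$ to be minimal, and then choose it to have as few terms of length $e$ as possible. Then $e\ge1$. Normalize one coefficient of length $e$, say $a_{\omega_0j_0}$, to be $1$.

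Applying $e+d/dX$ gives a relation with coefficients
$$a_\omega'+(e-|\omega|)\,a_\omega+\sum_j\frac{a_{\omega j}}{X+j}.$$
It has fewer terms of length $e$, so all these coefficients vanish. Thus every $a_\omega$ of length $e$ is constant, and
$$a_{\omega_0}'+a_{\omega_0}=-\sum_j\frac{a_{\omega_0j}}{X+j}.$$
The right side has a simple pole at $-j_0$. For a rational function $a$, every finite pole of $a'+a$ has order at least two. This contradiction proves the claim.

Consequently $\sum_{|\omega|=d}c_\omega I_\omega(\tau)\sim c\,\tau^d(\log\tau)^{-b}$ for some $c\ne0$ and $b\ge0$. By (3), the rest of $P$ is $O(\tau^{d-1})$. The eventual sign is therefore that of $c$. ∎

### B.4 From words to paths

Fix a saturated quotient of $G$. Let $\mathcal P$ be the space of functions on paths from $o$ spanned by the counts $N_\omega$, applied to the sequence of labels. We use three facts about it.

- It contains the length of the path.
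- It is closed under products. To see this, group pairs of occurrences by how they interleave and overlap.
- It is closed under *prefix sums*. For $P\in\mathcal P$ and a label $l$, sum $P(p')$ over the prefixes $p'e$ of a path whose last edge $e$ has label $l$. This operation sends $N_\omega$ to $N_{\omega l}$.

Choose nonempty loops $\ell_1,\dots,\ell_g$ whose label-count vectors span those of all loops. Let $\xi$ be the word from Lemma 3. Define the infinite path $\Xi=\ell_{\xi_1}\ell_{\xi_2}\cdots$, and let $\Xi_j$ consist of its first $j$ loops.

A statement holds for *almost all paths* if, for each path $y$ from $o$, it holds for $\Xi_jy$ once $j$ is large enough. The threshold may depend on $y$.

**Lemma 4.** Let $P\in\mathcal P$ and let $\kappa$ be a class. Either $P$ vanishes on every path from $o$ ending in $\kappa$, or it has one nonzero sign on almost all such paths.

*Proof.* First, the label counts of the $\ell_i$ span the real cycle space of $\bar G$. Indeed, suppose a weighting of the labels sums to zero on each $\ell_i$. It then sums to zero on every loop. By strong connectivity, the weight of a path from $o$ depends only on its endpoint, and this defines a counter. Saturation makes the counter a function of the class. The weighting therefore sums to zero on every cycle of $\bar G$.

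Let $d$ bound the lengths of the patterns in $P$. Work with polynomials in noncommuting variables $X_l$, one for each label, modulo terms of degree above $d$. For a path with labels $l_1,\dots,l_t$, put
$$\mu(p)=(1+X_{l_1})\cdots(1+X_{l_t})=\sum_\omega N_\omega(p)X_\omega .$$
Then $P=\Lambda\circ\mu$ for a linear functional $\Lambda$. Extend $\mu$ to walks in $\bar G$ by using $(1+X_l)^{-1}$ for an edge traversed backward.

Let $\mathfrak m$ be the span of $\mu(h)-1$ over closed walks $h$ in $\bar G$ based at the class of $o$. We have
$$(\mu(h)-1)(\mu(h')-1)=(\mu(hh')-1)-(\mu(h)-1)-(\mu(h')-1).$$
So $\mathfrak m$ is closed under products, and $h\mapsto\mu(h)-1$ is a homomorphism from the fundamental group of $\bar G$ to $\mathfrak m/\mathfrak m^2$. It factors through the abelianization, so it depends linearly on the cycle of $h$.

It follows that the elements $U_i=\mu(\ell_i)-1$ span $\mathfrak m/\mathfrak m^2$. Their products of length $j$ then span $\mathfrak m^j/\mathfrak m^{j+1}$. Since $\mathfrak m^{d+1}=0$, the nonempty products $U_\omega$ span $\mathfrak m$.

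Fix a path $p_\kappa$ from $o$ into $\kappa$. Put $c_\omega=\Lambda(U_\omega\,\mu(p_\kappa))$, with $U_\varnothing=1$. Every path $y$ from $o$ into $\kappa$ has $\mu(y)=(1+b)\mu(p_\kappa)$ for some $b\in\mathfrak m$. If all $c_\omega$ vanish, then $P(y)=0$.

Otherwise, let $e$ be the greatest length with some $c_\omega\neq0$. We have
$$P(\Xi_jy)=\sum_\omega N_\omega(\xi_1\cdots\xi_j)\ \Lambda\big(U_\omega(1+b)\mu(p_\kappa)\big).$$
The element $U_\omega b$ is a combination of strictly longer products. For $|\omega|\ge e$, the coefficient above is therefore $c_\omega$, whatever $y$ is. Lemma 3 gives a nonzero eventual sign that does not depend on $y$. ∎

### B.5 Proof of Proposition A

Choose a nonempty loop $r$, and define the expansions $\hat f$ as in Lemma 2. Let $\mathcal R=\mathcal P[\lambda][[\delta]]$.

**Claim.** For every feature $f$, class $\kappa$ and nonempty word $s$, there is $F_{\kappa,s}\in\mathcal R$, whose $\delta^0$ coefficient is a real constant, such that
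$$\hat f(ps)=F_{\kappa,s}(p)\quad\text{for almost all paths $p$ ending in $\kappa$.}$$
This is an equality of whole series: one threshold serves all coefficients. We prove it by induction along the program.

*Token gates* depend only on $s$.

*Analytic gates.* Substitute the series of the inputs into the Taylor series of $\phi$ at their constant terms. That point is a limit of attained values, so $\phi$ is analytic there.

*Sign gates.* Consider the series in $\mathcal R$ for the input. If all its coefficients vanish on all paths into $\kappa$, the gate has expansion $0$ on almost all of them, by Lemma 1(a). Otherwise take the first coefficient that does not vanish on all such paths. By Lemma 4, it has one nonzero sign on almost all of them. That sign is the expansion of the gate.

*Mixing gates.* Apply (2) with $z=ps$. By induction, $q_0$ depends only on $\kappa$ and $s$, and $\hat q(ps)-q_0$ is given by an element of $\delta\mathcal R$. The prefactor lies in $\mathcal R$, because $|p|\in\mathcal P$. It remains to treat the sum over $z'$.

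The prefixes $z'=ps'$, with $s'$ a nonempty prefix of $s$, give finitely many terms in $\mathcal R$.

Every other prefix is a path $p'e$. The label of $e$ determines its token and the class in which $p'$ ends. By induction, it therefore determines series in $\mathcal R$ that give $\hat k(p'e)$ and $\hat v(p'e)$ for almost all such $p'$. Call $p'e$ *exceptional* if one of these formulas fails.

Only finitely many prefixes of $\Xi$ are exceptional, because each prefix has the form $\Xi_jy$ with $y$ a prefix of some $\ell_i$. For fixed $y$ and large $j$, the exceptional prefixes of $\Xi_jy$ are exactly those of $\Xi$. So for each $\alpha$, the sum over $p'e$ is a combination of prefix sums of elements of $\mathcal R$, plus a correction series that does not depend on $p$. It lies in $\mathcal R$, and the threshold on $j$ does not depend on $\alpha$.

The term with index $\alpha$ in (2) is divisible by $\delta^{|\alpha|}$, so the sum converges formally. Its constant term is that of $C_{0,q_0}/|r|$. This proves the claim.

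We have shown that each sign gate has a constant expansion depending only on $\kappa$ and $s$, for almost all paths. Choose $j$ so that this holds at $\Xi_jy$ for all sign gates, all $y\in Y$ and all $s\in S$. Then choose $n$ so that these finitely many sign sequences have reached their eventual values. The loop $w=r^n\Xi_j$ has the required property. ∎

### B.6 Proof of Theorem 1

Let $G$ have one directed cycle through $o$ for each word in $\Delta$. Use the quotient that identifies nothing. Apply Proposition A, with $Y$ the concatenations of at most $m$ cycles and $S$ the nonempty words of length at most $m$. All paths in $Y$ end at $o$, and sign gates determine the prediction. The argument applies to every program. ∎

### B.7 Proof of Theorem 2

The implication from (ii) to (i) is immediate.

**From (i) to (iii).** Consider the refinement of a component $C$. In every round, transitions with the same label have targets in the same class. This is trivial at the start. It persists because a counter that agrees on two sources changes by the same amount along both transitions. The final partition is therefore a quotient, and it is saturated because nothing splits.

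Suppose that two distinct states $\theta,\theta'$ share a final class. Choose a prompt $u$ reaching some $o\in C$, and paths $y,y'$ in $C$ from $o$ to $\theta,\theta'$. By minimality, some word is accepted from exactly one of these states. Let $s$ be that word followed by `?`. Proposition A gives equal predictions on $uwys$ and $uwy's$, so one prediction is wrong.

**From (iii) to (ii).** Affine maps and sign tests compute Boolean operations and equality tests. Suppose a feature $g$ takes finitely many values. A counting model can then test whether $\sum_{i<t}g(i)=c$. It splits on the value $b=g(t)$ and compares the uniform average of $g$ with $(b+c)/t$. The number $1/t$ is the average of the `<bos>` indicator.

Let $\theta_t$ be the state just before token $t$ is read. Treat `<bos>` as a transition into the initial state. We compute the indicators of $\theta_t$, taking the components in topological order.

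For a component $C$, the earlier components give us the indicator $E_\theta(i)$ that transition $i$ enters $C$ at $\theta$. Call a position *early* if no entry into $C$ occurred before it, and *inside* if $\theta_t\in C$. For each round of refinement, we construct class indicators $I_\kappa$ that are zero at early positions and correct at inside positions.

For the initial class, test whether an entry has occurred. Given the indicators for one round, let $\chi$ be a counter with increments $d(\kappa,a)$, and put
$$g(i)=\sum_{\theta\in C}\chi(\theta)E_\theta(i)+\sum_{(\kappa,a)}d(\kappa,a)\,I_\kappa(i)\,[x_i=a].$$
At an inside position $t$, the sum $\sum_{i<t}g(i)$ telescopes to $\chi(\theta_t)$. Testing its values for a basis of the counters, together with the old indicators, gives the next round.

The final classes are singletons, so we obtain state indicators that are zero at early positions and correct at inside positions. The first transition that they report as leaving $C$ is the true exit. Setting them to zero after that report makes them correct everywhere. At `?`, the model predicts `yes` exactly when the indicated state is accepting. ∎

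### B.8 Proof of Theorem 3

**Reducing T5 to NoPE.** An *enriched token* lists a token and its $m$ predecessors, padded at the start. We show that, for some $m$, a T5 model is a program over enriched tokens.

Define the delay $\mathsf Df(t)=f(t-1)$, with $\mathsf Df(1)=0$. Subtract a constant from the bias so that $b_j=0$ for all $j\ge J$. The numerator of a head, divided by $t$, is
$$M(q,k,v)+\frac1t\sum_{j<J}(e^{b_j}-1)\,e^{q\cdot\mathsf D^jk}\,\mathsf D^jv .$$
The denominator is the same expression with $v=1$, and it is at least some $c>0$. We divide by its maximum with $c$. Every position-wise map is then defined on all arguments, even on inconsistent sequences of enriched tokens.

For any such map $\phi$,
$$\mathsf D(\phi(g))=(\mathsf D1)\,\phi(\mathsf Dg),\qquad \mathsf DM(q,k,v)=\frac{M(\mathsf Dq,\mathsf Dk,\mathsf Dv)}{\max(1-1/t,\ 1/2)}.$$
By induction, the delay of a program using $m$ predecessors is a program using $m+1$. Applying this layer by layer gives the reduction.

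**Reading a predecessor.** Take two heads with zero queries and the same value $g$. Give one the bias $\ln2$ at distance $1$, and the other the bias $\ln 2$ at distance $0$, with zero bias elsewhere. For $t\ge2$, their outputs differ by
$$\frac{g(t-1)-g(t)}{t+1}. \tag{4}$$

**Part (a).** For Boolean $g$, the sign of (4) and the value $g(t)$ determine $g(t-1)$. Iterating, a T5 model computes enriched tokens for any $m$, and it can then run a counting model on them.

Conversely, suppose a T5 model recognizes the language, and reduce it to a program over enriched tokens. Extend each state of the minimal automaton by the window of the last $m$ tokens, keeping the reachable states. This automaton reads enriched tokens.

An enriched token determines both the source window and the target window. Every function of the window is therefore a counter, and states in the same final class have the same window. If two such states are distinct, some word distinguishes them, and its enriched form is the same from both. Proposition A rules this out, as in B.7. Every component is thus resolved by counting, and the construction in B.7 applies.

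**Part (b).** Give $a$ and $b$ the values $+1$ and $-1$, and give all other tokens the value $0$. At `?`, the sign of (4) solves LAST.

For RECALL, reduce the model to a program with $m$ predecessors. Take $u=$ `<bos>` $\square^m$ and $\Delta=\{a\square^m,\ b\square^m\}$. The enriched forms of these blocks, and of a following `?`, do not depend on earlier blocks. Theorem 1 for programs gives the same prediction after either block, so one prediction is wrong.

**Part (c).** Use zero queries and the same values. Each step into the past multiplies the attention weight by at most $1/2$. The last nonzero value therefore outweighs all earlier ones together, and the sign of the head is the answer.

**Part (d).** Let $p$ be a period of the encoding, and attach $t\bmod p$ to each token. Adding the absolute encoding, or rotating queries and keys, is now a position-wise analytic operation on token gates. The model is thus a program over the enlarged vocabulary. Apply Theorem 1 to the blocks $a^p$ and $b^p$, which preserve the position modulo $p$. The model fails LAST, and hence also RECALL. ∎
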